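# A Direct Proof of Convergence in the Linear Model for a Continuum of Responses

Claude

*Autonomous unpublished manuscript*

This note gives an elementary proof of the main result of Suppes [1]: in his linear learning model, the response distribution tends to a limit that satisfies an integral equation. One argument covers noncontingent and simple contingent reinforcement on any interval, and continuous contingent reinforcement on any finite interval. In the last case we use the boundedness of the smearing density, which follows from the usual reading of his smoothness axiom. On an infinite interval the continuous contingent assertion is false as it stands. We give a counterexample, and a necessary and sufficient condition for convergence in total variation.

On trial $n$ a subject gives a response $A_n$ and is then shown a reinforcement $E_n$. Both lie in an interval $[a,b]$, possibly infinite. We write $R_n$ and $r_n$ for the distribution function and density of $A_n$, and $f_n$ for the density of $E_n$. Integrals without limits extend over $[a,b]$, and all sets and functions are Borel measurable. The three schedules considered in [1] have the form

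$$
f_n(y)=\int f(y\mid t)\,r_n(t)\,dt, \tag{1}
$$

where $f(\cdot\mid t)$ is a density for each response $t$. The schedule is *noncontingent* if this density does not depend on $t$. It is *simple contingent* if one density is used for $t\le c$ and another for $t>c$. Equation 1 in general defines the *continuous contingent* case.

Suppes settles the first two cases by solving scalar difference equations. The difficulty lies in the third, for which he indicates an approximation by finer and finer partitions but omits the proof. The shortest complete proof that I can assemble from the literature has three ingredients:

- A binomial expansion and a bound on the largest binomial probability show that $\int|r_{n+1}-r_n|\to0$ [2, Proposition 10].
- A compactness property of integral operators, of the kind used in [3], supplies a subsequence that converges in $L^1$.
- The convergence argument for averaged iterations extends this to the whole sequence [4, Proposition 10].

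The last two can be exchanged for weak compactness and the mean ergodic theorem of Yosida and Kakutani [5]. Convergence is thus within reach of known theory, and the contribution here is the proof. We write the limit down at the outset, as $\liminf r_n$. No binomial estimate, compactness in a function space, or ergodic theorem is then needed. The argument uses Fatou's lemma, dominated convergence, and interchange of integrals.

Several of its ideas have antecedents. Working backward from the times at which a sequence is near its lower limit is the device of Erdős, Feller, and Pollard [6] in renewal theory. Asymptotic lower bounds for densities were used to prove convergence by Lasota and Yorke [7]. Growth of supports as a source of aperiodicity is studied, by spectral methods, by Glück [8]. It is also a standard observation that conservation of mass turns a subinvariant function into an invariant one. None of the cited results is used in the proofs below.

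## Axioms

The model has a learning parameter $\theta$, with $0<\theta<1$, and a smearing distribution $K(x;y)$ of responses $x$ for each reinforcement $y$. Let $s_n$ be the history of the first $n$ trials, $J_n$ its joint distribution, and $J_{n+1}(x\mid s_n)$ the conditional distribution of the next response. The assumptions of [1] are as follows.

**Axiom C1.** *Each $J_n$ is continuous and has, piecewise, two derivatives in each argument.*

**Axiom C2.** *The same is true of $K(x;y)$.*

**Axiom C3.** *If $y_n$ is the last reinforcement in $s_n$, then*
$$
J_{n+1}(x\mid s_n)=(1-\theta)J_n(x\mid s_{n-1})+\theta K(x;y_n).
$$

As in [1], the first two axioms provide densities, and that of $K$ is written $k(x;y)$. We give "piecewise" its usual meaning: a bounded region has finitely many pieces, and on each the derivatives extend continuously to the boundary. Hence $k$ is bounded when $[a,b]$ is finite. We make no other use of smoothness. The last section shows that boundedness too can be dropped when $f(y\mid t)$ is continuous in $t$.

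## Derivation of the Asymptotic Response Distribution

We begin with the recursion for $R_n$. Its proof is Suppes's calculation, expressed as an expectation.

**THEOREM.** *Under any reinforcement schedule,*
$$
R_{n+1}(x)=(1-\theta)R_n(x)+\theta\int K(x;y)f_n(y)\,dy. \tag{2}
$$

PROOF. Take expectations in Axiom C3. The expectation of a conditional probability is the unconditional probability, and $E_n$ has density $f_n$. Q.E.D.

The recursion for the probability of a subinterval follows by subtraction. For a schedule satisfying Equation 1, put
$$
q(x\mid t)=\int k(x;y)f(y\mid t)\,dy,
\qquad
Qg(x)=\int q(x\mid t)g(t)\,dt.
$$
Each $q(\cdot\mid t)$ is a density, so $Q$ preserves integrals. Equation 2 becomes
$$
r_{n+1}=(1-\theta)r_n+\theta Qr_n. \tag{3}
$$

For a set $B$ of responses let $M(B)=\sup_n\int_B r_n$. The following form of uniform integrability says that probability does not escape into vanishing sets:
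$$
M(B_j)\to0\quad\text{whenever the sets }B_j\text{ decrease to the empty set.} \tag{4}
$$
We check it for Suppes's cases immediately after the theorem.

**THEOREM (convergence).** *Suppose Equation 1 and Condition 4 hold. Then $r=\liminf r_n$ is a density and $\int|r_n-r|\to0$. In particular, $R_n$ converges uniformly to the distribution function $R$ of $r$, and*
$$
R(x)=\int_a^x\!\!\int\!\!\int k(u;y)f(y\mid t)\,r(t)\,dt\,dy\,du. \tag{5}
$$

PROOF. *The lower limit solves the equation.* By Fatou's lemma $\int r\le1$. Taking lower limits in Equation 3 gives $r\ge(1-\theta)r+\theta\liminf Qr_n$. Hence, by Fatou's lemma again, $r\ge\liminf Qr_n\ge Qr$ almost everywhere. The outer terms have the same finite integral, so
$$
r=\liminf Qr_n=Qr\quad\text{almost everywhere.} \tag{6}
$$

The differences $v_n=r_n-r$ therefore also satisfy Equation 3. For $h\ge0$ put
$$
L(h)=\liminf_n\int h\,|v_n|.
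$$
The negative part of $v_n$ is at most $r$ and tends to zero almost everywhere. By dominated convergence,
$$
L(h)=\liminf_n\int h\,v_n\qquad\text{whenever }\int hr<\infty. \tag{7}
$$
Equations 6 and 7 show that
$$
L\bigl(q(x\mid\cdot)\bigr)=0\quad\text{for almost every }x. \tag{8}
$$

*A zero lower limit is a limit.* We claim that
$$
L(h)=0\quad\text{implies}\quad\int_{\{h>0\}}|v_n|\to0. \tag{9}
$$
Define functions with values in $[0,1]$ by $h_0=\min(h,1)$ and
$$
h_{j+1}(t)=(1-\theta)h_j(t)+\theta\int h_j(x)q(x\mid t)\,dx.
$$
Interchanging integrals gives $\int h_jv_n=\int h_0v_{n+j}$. Thus $L(h_j)=L(h_0)=0$ by Equation 7.

Since $\theta<1$, the sets $S_j=\{h_j>0\}$ increase. Let $S$ be their union. If $t\notin S$, every $h_{j+1}(t)$ vanishes, so $q(\cdot\mid t)$ gives no mass to any $S_j$, and hence none to $S$. Therefore $\int_SQ|v_n|\le\int_S|v_n|$. By Equation 3, the numbers $\int_S|v_n|$ decrease to a limit $\ell\ge0$.

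Fatou's lemma gives $\int_B|v_n|\le2M(B)$ for every $B$. So for all $n$, $j$, and $\delta>0$,
$$
\ell\le\int_S|v_n|
\le\frac1\delta\int h_j|v_n|+2M(\{0<h_j<\delta\})+2M(S\setminus S_j).
$$
Take the lower limit in $n$, then let $\delta\downarrow0$, and then let $j\to\infty$. The three terms disappear in turn, the first because $L(h_j)=0$ and the others by Condition 4. Thus $\ell=0$. As $S$ contains $\{h>0\}$, the claim follows.

*Averaging over responses.* Choose an everywhere positive density $\gamma$, and put
$$
h(t)=\int_{\{x:\,q(x\mid t)>0\}}\gamma(x)\,dx.
$$
This is positive for every $t$, because $q(\cdot\mid t)$ is a density. Moreover,
$$
\int h|v_n|=\int\gamma(x)\left[\int_{\{t:\,q(x\mid t)>0\}}|v_n(t)|\,dt\right]dx.
$$
The bracket is at most 2, and by Equations 8 and 9 it tends to zero for almost every $x$. Hence $L(h)=0$, and Equation 9 gives $\int|v_n|\to0$. It follows that $r$ is a density and that $R_n\to R$ uniformly. Integrating $r=Qr$ from $a$ to $x$ gives Equation 5. Q.E.D.

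Condition 4 is also necessary for convergence in this sense. If $\int|r_n-r|\to0$ for some density $r$, then for every $N$,
$$
M(B_j)\le\sum_{n<N}\int_{B_j}r_n+\int_{B_j}r+\sup_{n\ge N}\int|r_n-r|,
$$
and we let first $j$ and then $N$ tend to infinity.

We now recover the three asymptotic theorems of [1].

**THEOREM.** *The conclusions of the convergence theorem hold in each of the following cases.*

(i) *Noncontingent reinforcement with density $g$, on any interval. Here*
$$
R(x)=\int K(x;y)g(y)\,dy,\qquad R_n=R-(1-\theta)^{n-1}(R-R_1).
$$

(ii) *Simple contingent reinforcement, with density $g_1$ for $t\le c$ and $g_2$ for $t>c$, on any interval. With $G_i(x)=\int K(x;y)g_i(y)\,dy$,*
$$
R(x)=R(c)G_1(x)+[1-R(c)]G_2(x),
\qquad
R(c)=\frac{G_2(c)}{1-G_1(c)+G_2(c)}.
$$
*If the denominator vanishes, the second formula is replaced by $R(c)=R_1(c)$.*

(iii) *Continuous contingent reinforcement on a finite interval, where $k$ is bounded by Axiom C2.*

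PROOF. By Equation 3, $r_n$ is a convex combination of $r_1,Qr_1,\dots,Qr_{n-1}$. Hence
$$
M(B)\le\int_Br_1+\sup_n\int_BQr_n
\le\int_Br_1+\sup_t\int_Bq(x\mid t)\,dx. \tag{10}
$$
In (i) and (ii), the last supremum involves at most two densities. In (iii), it is at most $\sup k$ times the Lebesgue measure of $B$. Condition 4 follows in each case.

The formulas for $R(x)$ are Equation 5. In (i), Equation 2 reads $R_{n+1}-R=(1-\theta)(R_n-R)$, which gives $R_n$. In (ii), set $x=c$ and solve for $R(c)$. The denominator vanishes only when $G_1(c)=1$ and $G_2(c)=0$, and then Equation 2 gives $R_{n+1}(c)=R_n(c)$. Q.E.D.

The same verification of Condition 4 applies to any finite number of reinforcement densities. We have assumed no positivity or irreducibility, and the limit may depend on $R_1$. This happens in the exceptional case of (ii), where Equation 14 of [1] takes the form $0/0$.

## Two Examples

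*Example 1. Displaced Reinforcement on the Disk.* Suppes suggests centering the reinforcement at a fixed angle $\alpha$ from the response. Let
$$
k(x;y)=\kappa(x-y),\qquad f(y\mid t)=g(y-t-\alpha),
$$
where $\kappa$ and $g$ are densities on $[0,2\pi]$, extended periodically, and $\kappa$ is bounded. The limit $r$ exists by (iii).

The operator $Q$ is convolution with a density on the circle. Every Fourier coefficient $\int e^{imx}p(x)\,dx$ of a density $p$, with $m\ne0$, has modulus less than one. The equation $r=Qr$ therefore forces the corresponding coefficients of $r$ to vanish. Responses become uniformly distributed, whatever the displacement.

*Example 2. Normal Smearing on the Whole Line.* Let $\varphi$ be the standard normal density. Take $r_1=\varphi$ and $k(x;y)=\varphi(x-y)$, and let $E_n$ be $A_n$ plus an independent standard normal variable. With responses generated by Axiom C3, all the axioms hold, and so does Equation 1 with $f(y\mid t)=\varphi(y-t)$.

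By Equation 3, the characteristic function of $A_n$ is
$$
e^{-u^2/2}\bigl(1-\theta+\theta e^{-u^2}\bigr)^{n-1}.
$$
This equals 1 at $u=0$ and tends to zero elsewhere. The limit is discontinuous, so there is no asymptotic response distribution, even in the sense of weak convergence. The restriction to a finite interval in (iii) thus cannot simply be removed.

## A Further Result for the Continuous Contingent Case

In Example 2 the responses wander off to infinity. Under either of two mild regularity assumptions this is the only obstruction. Call the responses *tight* if for every $\varepsilon>0$ there is a bounded closed interval $I\subseteq[a,b]$ with $M([a,b]\setminus I)\le\varepsilon$. Tightness is automatic on a finite interval. On any interval it is necessary for $R_n$ to converge weakly to a probability distribution.

**THEOREM.** *Suppose Equation 1 holds on an arbitrary interval, and that either $k$ is bounded or $f(y\mid t)$ is continuous in $t$ for each $y$. If the responses are tight, all the conclusions of the convergence theorem hold.*

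PROOF. Choose $I$ for a given $\varepsilon$, and let $B_j$ decrease to the empty set. The functions
$$
u_j(t)=\int_{B_j\cap I}q(x\mid t)\,dx
$$
take values in $[0,1]$ and decrease to zero. The first inequality of Equation 10, applied to $B_j\cap I$, gives
$$
M(B_j)\le\varepsilon+\int_{B_j}r_1+\sup_n\int u_jr_n
\le2\varepsilon+\int_{B_j}r_1+\sup_{t\in I}u_j(t).
$$
Condition 4 will follow once $u_j\to0$ uniformly on $I$.

If $k$ is bounded, $u_j$ is at most $\sup k$ times the Lebesgue measure of $B_j\cap I$, which tends to zero.

If instead $f$ is continuous in $t$, write $u_j(t)=\int w_j(y)f(y\mid t)\,dy$, where $w_j(y)=\int_{B_j\cap I}k(x;y)\,dx$ lies in $[0,1]$. By Fatou's lemma both $u_j$ and $1-u_j$ are lower semicontinuous, so $u_j$ is continuous. Continuous functions that decrease to zero on a bounded closed interval do so uniformly, by Dini's theorem. Q.E.D.
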